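\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ity}{$\mathcal{I}$-trustworthy}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\whf}{\widehat{f}}
\newcommand{\KLCE}{\mathrm{KLCE}}
\newcommand{\LCE}{\mathrm{LCE}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\title{Competency without Embeddings.\\ An elementary proof of the $\mathcal{I}$-trustworthy Competency Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the probabilities reported by a classifier are used to draw conclusions about a population, an auditor needs to know whether they are right within each relevant group. The Competency Theorem of Vashistha and Farahi reduces this question to one number, the Kernel Local Calibration Error (KLCE). Its square is an expectation over two independent observations, and for universal kernels it vanishes exactly when the classifier is locally calibrated. This work proves both statements from the Cauchy--Schwarz inequality and basic measure theory. The formula follows from three expectations of a finite sample average, and the vanishing criterion from the continuity of one bilinear form. The proof uses no mean embedding, representation theorem or vector-valued integral, and no result on tensor products of kernels. We also give a short proof of the accompanying convergence bound with its stated constant. Finally, three examples show how the hypotheses must be read.
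\end{abstract}

\section{Introduction}

Predicted probabilities often stand in for labels that nobody has observed. An analyst may, for instance, weight households by a predicted chance of owning a home in order to estimate the age of owners. A classifier can be right on average and still bias such an estimate, because its errors in different age groups cancel. \citet{VF25} therefore call a classifier \ity\ when it stays calibrated after conditioning on the covariates that matter for the inference. Their main result, the Competency Theorem, makes this property testable. It has two parts: a \emph{formula} that turns a supremum over a reproducing kernel Hilbert space (RKHS) into a plain expectation, and a \emph{criterion} saying that this expectation is zero exactly for \ity\ models.

The usual way to prove such a theorem is to construct an element of the RKHS that represents the population residuals, compute its norm, and show that the construction is injective. That element appears nowhere in the statement, and the proof can do without it.

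{\bf Contributions.} This work (1) derives the formula from a finite sample average, (2) derives the criterion directly from the density property that defines universality, (3) proves the convergence bound of \citet{VF25} with its stated constant, and (4) settles by example the points at which the original statements admit more than one reading. Items (1) and (2) form the proof of the main theorem. They are given in full in Section~\ref{sec:mainproof} and are independent of (3) and (4).

{\bf Limitations of the Original Proof.} The original derivation of the formula rests on an embedding lemma that is stated without proof. The argument for the criterion picks a test function that vanishes away from a point of miscalibration. An RKHS need not contain one: the functions in the RKHS of the Gaussian (RBF) kernel are real analytic. A complete proof along the established lines must therefore draw on further results, which we review next.

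{\bf Literature Review.} Mean embeddings underlie the kernel two-sample test \citep{G12} and the calibration measures of \citet{K18} and \citet{W19}. The closest general result is due to \citet[Theorems 3.2 and 3.3]{M20}. They represent a conditional moment by means of the Riesz representation theorem, compute its norm, and obtain a vanishing criterion from an assumption on the joint kernel. The recent treatment of residuals by \citet[Theorem A.15]{D26} likewise starts from a Bochner mean.

For KLCE the assumption concerns two separate kernels, so it must also be transferred to their product. Universality is first converted into injectivity on signed measures \citep{S11}. Injectivity is then applied to one factor at a time, following \citet[Lemma 3.8]{L13}. A short version of this argument is in \citet{G15}, and a general theorem is in \citet[Theorem 5]{SS18}. Together these results form the simplest complete proof of the Competency Theorem that we know from the literature. Section~\ref{sec:discussion} compares it with ours and credits the classical ideas that we use.

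\section{Problem Setup}\label{sec:setup}

We work in the setting of \citet{VF25}, with some abbreviations.

{\bf Notation.} The label is $Y\in\{0,1\}$, the classifier input is $Z$, and the audited covariates $X$ take values in a measurable space $\calX$. The classifier $\whf$ takes values in $\Delta=[0,1]$. Put
\[
U=\whf(Z),\qquad R=Y-U,\qquad T=(U,X),\qquad \delta_c=\E[R\mid T].
\]
Thus $|R|\le1$. Primes and subscripts on $R$ and $T$ indicate independent copies.

\subsection{Local Calibration}

\begin{definition}[{\bf \ity}]
The model $\whf$ is calibrated if $\E[R\mid U]=0$ almost surely. It is locally calibrated, or \ity, if $\delta_c=0$ almost surely.
\end{definition}

By the definition of conditional expectation, local calibration says that observed and predicted frequencies agree on every group:
\begin{equation}\label{eq:groups}
\E[Y\one_C(T)]=\E[U\one_C(T)]\qquad\text{for all measurable } C\subseteq\Delta\times\calX .
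\end{equation}

\subsection{Kernels}

Let $p$ be a positive semidefinite kernel on $\Delta\times\calX$ with RKHS $\calP$. As in the original theorem, its sections $p(\cdot,t)$ are measurable and $P:=\sup|p|$ is finite. The theorem concerns the expectation
\[
Q:=\E[R\,p(T,T')\,R'],
\]
whose integrand is understood to be measurable. The case of interest is
\[
p\big((u,x),(u',x')\big)=k(u,u')\,l(x,x'),
\]
written $p=k\otimes l$, where $k$ and $l$ are bounded kernels with measurable sections.

\begin{definition}[{\bf Universality}]\label{def:universal}
The kernel $k$ is universal for $U$ if the linear span of its sections is dense in $L^2(\mathbb{P}_U)$, where $\mathbb{P}_U$ is the law of $U$. Universality of $l$ for $X$ is defined in the same way.
\end{definition}

This is the $L^2$ form of universality \citep{C10}, required only for the law at hand. Uniform approximation implies $L^2$ approximation, so it asks less than the usual definition. Section~\ref{sec:kernels} checks this for the standard variants.

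\section{The Local Calibration Statistic and its Guarantees}

This section states the results and explains their mechanism. Complete proofs are in the Supplementary Material.

\subsection{The Competency Theorem}

\begin{definition}[{\bf Kernel Local Calibration Error}]\label{def:klce}
For $m\in\calP$, let $L(m):=\E[\delta_c\,m(T)]=\E[R\,m(T)]$, and set
\[
\KLCE:=\sup\{L(m):m\in\calP,\ \norm{m}\le1\}.
\]
\end{definition}

This is the definition used in the supplementary proof of \citet{VF25}. Their main text identifies it with
\[
\LCE:=\sup\{\E[R\,h(U)g(X)]:\norm{h}_k\le1,\ \norm{g}_l\le1\},
\]
where $h$ and $g$ range over the RKHSs of $k$ and $l$. The two suprema can differ, and the formula is false for $\LCE$ (Example~1). The criterion holds for both.

\begin{theorem}[{\bf \ity\ Competency Theorem}]\label{th:main}
(cf.\ Theorems~\ref{th:formula} and~\ref{th:criterion})
For every kernel $p$ as above, $\KLCE^2=Q$. In particular, for $p=k\otimes l$,
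\[
\KLCE^2=\E\big[(Y-\whf(Z))\,k(\whf(Z),\whf(Z'))\,l(X,X')\,(Y'-\whf(Z'))\big].
\]
If moreover $k$ is universal for $U$ and $l$ is universal for $X$, then
\[
\whf\text{ is \ity}\iff\KLCE=0\iff\LCE=0 .
\]
\end{theorem}

The formula comes from the function that an auditor would compute from a test sample,
\[
S_n=\frac1n\sum_{i=1}^nR_i\,p(\cdot,T_i).
\]
Its mean squared norm tends to $Q$. Pairing it with a fixed test function gives $\KLCE\le\sqrt Q$, and using it as the test function gives the reverse inequality.

The criterion comes from the fact that $\E[R\,h(U)g(X)]$ is continuous in $h$ and $g$ for the $L^2$ norms. If it vanishes on kernel sections, it therefore vanishes on indicators, which is Equation~\eqref{eq:groups} for rectangles. Neither part assumes that $\whf$ is calibrated.

\subsection{Convergence of the Estimator}

Averaging only the off-diagonal terms of $\norm{S_n}^2$ gives the estimator of \citet{VF25},
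\[
\widehat Q_n=\frac1{n(n-1)}\sum_{i\ne j}R_i\,p(T_i,T_j)\,R_j .
\]
Every summand has mean $Q$, so the estimator is unbiased for $\KLCE^2$. For the next result we adopt their standing assumption that the model is calibrated.

\begin{theorem}[{\bf Convergence Bound}]\label{th:conv}
(cf.\ Theorem~\ref{th:tail})
If $\whf$ is calibrated, $P>0$ and $n\ge2$, then for all $\epsilon>0$,
\[
\mathbb{P}\big[\,|\widehat Q_n-\KLCE^2|\ge\epsilon\,\big]\le2\exp\Big(-\frac{n\epsilon^2}{2P^2}\Big).
\]
\end{theorem}

This is the bound in their main text. It implies the version in their supplement, which has a larger constant in place of $P$. A direct use of Hoeffding's inequality gives $\lfloor n/2\rfloor$ in place of $n$, as in \citet{W19}. We recover the missing factor from the fact that a calibrated model has Brier score at most $1/4$.

\section{Examples}

The examples below show that three stronger readings of the results are false. The proofs do not use them.

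{\bf Example 1 (product test functions).} Let $k$ and $l$ be RBF kernels, and let $T$ be uniform on
\[
(\tfrac13,0),\quad(\tfrac13,1),\quad(\tfrac23,0),\quad(\tfrac23,2).
\]
Choose $Y$ so that $\delta_c=\frac14$ when $X=0$ and $\delta_c=-\frac14$ otherwise. The model is calibrated, and
\[
\E[R\,h(U)g(X)]=\tfrac1{16}\Big(h(\tfrac13)\,[g(0)-g(1)]+h(\tfrac23)\,[g(0)-g(2)]\Big).
\]
Take orthonormal bases $(h_i)$ and $(g_j)$ of the spans of the sections at the two values of $U$ and the three values of $X$. Let $A_{ij}=\E[R\,h_i(U)g_j(X)]$. RBF sections at distinct points are linearly independent, so the display shows that $A$ has rank two. Call its singular values $\sigma_1\ge\sigma_2>0$. The form depends only on the projections of $h$ and $g$ onto these spans, hence $\LCE=\sigma_1$. At the support points $k(u,u')=\sum_ih_i(u)h_i(u')$, and likewise for $l$. Therefore
\[
Q=\sum_{i,j}A_{ij}^2=\sigma_1^2+\sigma_2^2>\LCE^2 .
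\]
This is the familiar gap between the spectral and Hilbert--Schmidt norms in kernel independence testing \citep{G05,SS18}.

{\bf Example 2 (approximation on compact sets only).} The sinc kernel $l(x,x')=\frac12\int_{-1}^1e^{i\omega(x-x')}d\omega$ is universal on every compact subset of $\mathbb{R}$ \citep{S11}. This does not suffice when $X$ is unbounded. Let $U=\frac12$, and let $X$ have density $(1-\cos x)/(\pi x^2)$, whose characteristic function is $(1-|\omega|)_+$. Choose $Y$ so that $\delta_c=\frac12\cos2X$. Then $\E[Re^{i\omega X}]=0$ for $|\omega|\le1$. The model is calibrated but not locally calibrated, and yet
\[
Q=\tfrac12\,k(\tfrac12,\tfrac12)\int_{-1}^1\big|\E[Re^{i\omega X}]\big|^2d\omega=0 .
\]

{\bf Example 3 (the convergence bound without calibration).} Let $p\equiv1$, and let $(U,Y)$ equal $(0,1)$ with probability $0.8$ and $(1,0)$ otherwise. Then $Q=0.36$. Let $n\ge80$ be a multiple of $10$. If exactly $0.9n$ residuals equal $1$, then $\widehat Q_n=0.64-0.36/(n-1)\ge Q+0.275$. This event has probability at least $e^{-cn}/(n+1)$, where $c=0.9\ln\frac98+0.1\ln\frac12<0.037$. Since $0.275^2/2>0.037$, the bound of Theorem~\ref{th:conv} fails for large $n$.

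\section{Discussion}\label{sec:discussion}

{\bf Distinction with related work.} Table~\ref{tab:compare} compares our proof with the route described in the introduction. Both end with the fact that a finite measure is determined by its values on rectangles. Before that point, the established route proves that an embedding exists and that it is injective, first for each factor and then for the product. Our proof needs neither existence nor injectivity. Every expectation in it is that of a real random variable, and the only RKHS elements it constructs are finite sums of sections.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.5cm}p{6.2cm}p{5.6cm}}
\toprule
{\bf Step} & {\bf Established route} & {\bf This work}\\
\midrule
Formula & Mean embedding, from the Riesz theorem or a Bochner integral & Cauchy--Schwarz for a finite average\\[3pt]
Universality & Injectivity on signed measures & Density in $L^2$, used as it stands\\[3pt]
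Product kernel & Embedding into a tensor product, and two auxiliary families of signed measures & Cauchy--Schwarz for one bilinear form\\
\bottomrule
\end{tabular}
\caption{What each proof of the Competency Theorem uses.}\label{tab:compare}
\end{table}

The individual devices are classical. Averaging a Gram sum until its diagonal is negligible is the standard way to pass from pointwise to integral positive definiteness, usually traced to \citet{R33}. The same calculation gives the bias of the plug-in kernel statistic \citep{G12}. Replacing a mean by a random finite average is Maurey's empirical method \citep{P81}. Approximating each factor of a product test function is the idea behind the independence criteria of \citet{BJ02} and \citet{G05}. The tail bound combines the pairing argument of \citet{H63} with a variance estimate in the style of \citet{B62}. Our contribution is to use one sample average for both inequalities of the formula, and to assemble these devices into a complete proof with no embedding.

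{\bf Limitations.} The theorem is not new, and the simplification lies mainly in what its proof depends on. If the Riesz theorem is taken for granted, the usual derivation of the formula alone is about as short as ours. That derivation also produces a function attaining the supremum, which \citet{VF25} use as a diagnostic tool. The Competency Theorem does not require this function, and we do not construct it.

\section{Conclusion}

Both parts of the Competency Theorem follow from the Cauchy--Schwarz inequality. Applied to a sample average of residuals, it gives the formula for KLCE. Applied to a product of test functions, it shows that KLCE detects every failure of local calibration when the two kernels are universal.

\appendix
\section{Supplementary Material}

\subsection{Kernel Choice}\label{sec:kernels}

We use two basic facts about an RKHS: the reproducing property $m(t)=\langle m,p(\cdot,t)\rangle$, and the density of the span of the sections. The first gives $\sup|m|\le\sqrt P\,\norm{m}$. Every $m\in\calP$ is therefore a uniform limit of linear combinations of sections, and so is bounded and measurable. Hence $L$ is well defined and $0\le\KLCE\le\sqrt P$.

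For the same reason, Definition~\ref{def:universal} holds as soon as the RKHS is dense in $L^2(\rho)$, where $\rho$ is the relevant law. For a Borel law on a separable metric space, such as a subset of $\mathbb{R}^d$, this covers the notions of universality in \citet{S11}.
\begin{itemize}
\item A $c$-universal or $c_b$-universal RKHS uniformly approximates all bounded continuous functions, and these are dense in $L^2(\rho)$.
\item A $c_0$-universal RKHS on a locally compact space uniformly approximates all compactly supported continuous functions, and these are dense in $L^2(\rho)$. RBF and Laplace kernels are examples.
\item A $cc$-universal RKHS uniformly approximates continuous functions on each compact set. If $\rho$ has compact support, the first case applies on that support. Otherwise the criterion can fail, by Example~2.
\end{itemize}
Universality is sometimes defined instead by injectivity on finite signed measures. This also implies Definition~\ref{def:universal}: if $\varphi\in L^2(\rho)$ is orthogonal to every section, then injectivity forces the measure $\varphi\,d\rho$ to be zero.

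\subsection{Proof of the Competency Theorem}\label{sec:mainproof}

\subsubsection{The Formula}

\begin{theorem}\label{th:formula}
For every kernel $p$ as in Section~\ref{sec:setup}, $\KLCE^2=Q$.
\end{theorem}

\begin{proof}
Let $S_n=\frac1n\sum_{i=1}^nR_i\,p(\cdot,T_i)\in\calP$. By the reproducing property and Fubini's theorem for bounded real functions,
\begin{align*}
\E\langle m,S_n\rangle&=\E[R_1m(T_1)]=L(m)\qquad(m\in\calP),\\
\E\,L(S_n)&=\E\big[R_1L(p(\cdot,T_1))\big]=\E[R_1R\,p(T,T_1)]=Q,\\
s_n^2:=\E\norm{S_n}^2&=\frac1{n^2}\sum_{i,j}\E[R_iR_j\,p(T_i,T_j)]=\frac{n-1}{n}\,Q+\frac1n\,\E[R^2p(T,T)].
\end{align*}
The last line shows that $s_n^2\to Q$, so $Q\ge0$. By Cauchy--Schwarz, $\E\norm{S_n}\le s_n$. The first two lines then give
\[
L(m)=\E\langle m,S_n\rangle\le\norm{m}\,s_n
\qquad\text{and}\qquad
Q=\E\,L(S_n)\le\KLCE\cdot s_n ,
\]
where the second inequality uses $L(S_n)\le\KLCE\cdot\norm{S_n}$, from Definition~\ref{def:klce}. Letting $n\to\infty$, we obtain $\KLCE\le\sqrt Q$ and $Q\le\KLCE\cdot\sqrt Q$. If $Q=0$, the first of these proves the claim. Otherwise, divide the second by $\sqrt Q$.
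\end{proof}

\subsubsection{The Criterion}

\begin{theorem}\label{th:criterion}
Let $p=k\otimes l$, with $k$ universal for $U$ and $l$ universal for $X$. Then each of $\KLCE=0$ and $\LCE=0$ is equivalent to local calibration.
\end{theorem}

\begin{proof}
If $\delta_c=0$ almost surely, both suprema are zero. Conversely, suppose that one of them is zero, and put $b(h,g)=\E[R\,h(U)g(X)]$. Testing against small positive and negative multiples of $k(\cdot,u)\,l(\cdot,x)=p(\cdot,(u,x))$ gives
\[
b\big(k(\cdot,u),\,l(\cdot,x)\big)=0\qquad\text{for all }u\in\Delta,\ x\in\calX .
\]
The form $b$ is bilinear. Since $|R|\le1$, Cauchy--Schwarz gives
\[
|b(h,g)|\le\norm{h}_{L^2(\mathbb{P}_U)}\,\norm{g}_{L^2(\mathbb{P}_X)} .
\]
The sections span dense subspaces, so $b$ vanishes on all of $L^2(\mathbb{P}_U)\times L^2(\mathbb{P}_X)$. Taking $h=\one_A$ and $g=\one_B$ proves Equation~\eqref{eq:groups} for every measurable rectangle $C=A\times B$. Both sides of that equation are finite measures in $C$. The rectangles are closed under intersection, include the whole space, and generate the product $\sigma$-algebra. Hence the two measures are equal.
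\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\subsection{Proof of the Convergence Bound}

\begin{theorem}\label{th:tail}
If $\whf$ is calibrated, $P>0$, $n\ge2$ and $\epsilon>0$, then each of the events $\widehat Q_n-Q\ge\epsilon$ and $\widehat Q_n-Q\le-\epsilon$ has probability at most $\exp(-n\epsilon^2/(2P^2))$.
\end{theorem}

\begin{proof}
Rescale so that $P=1$, and write $W_{ij}=R_i\,p(T_i,T_j)\,R_j$. Calibration gives $\E R^2=\E[U(1-U)]\le\frac14$. Thus $|W_{12}|\le1$, $\E W_{12}^2\le\frac1{16}$ and $|Q|\le\frac14$. In particular, we may assume $\epsilon\le\frac54$.

For $|x|\le3$, the exponential series gives $e^x\le1+x+\frac{e^3-4}{9}x^2\le1+x+2x^2$. Hence, for $|\lambda|\le3$,
\[
\E e^{\lambda W_{12}}\le1+\lambda Q+\lambda^2/8\le e^{\lambda Q+\lambda^2/8}.
\]
Let $r=\lfloor n/2\rfloor$, so that $r\ge n/3$. The variable $r\widehat Q_n$ is the average, over all permutations $\pi$ of $\{1,\dots,n\}$, of $\sum_{j=1}^rW_{\pi(2j-1),\pi(2j)}$. Each of these sums has independent terms. By convexity of the exponential,
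\[
\E e^{\lambda r(\widehat Q_n-Q)}\le e^{r\lambda^2/8}.
\]
Markov's inequality with $\lambda=\pm2\epsilon$ bounds each tail by $e^{-2r\epsilon^2+r\epsilon^2/2}=e^{-3r\epsilon^2/2}\le e^{-n\epsilon^2/2}$.
\end{proof}

Adding the two tails and using $Q=\KLCE^2$ gives Theorem~\ref{th:conv}.

\end{document}
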